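# The Minimax Loss of Correlation Detectors with Added Nonlinear Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the detection, in white Gaussian noise, of a known bounded waveform accompanied by IID symmetric signal-induced noise with a finite fourth moment. Merhav proposed to strengthen the correlation detector for this model by one nonlinear term, either the energy or the sum of absolute values. We determine how far this approach can go. The detector may use $K$ memoryless nonlinearities, chosen before the noise distribution and the waveform are known, with time-varying coefficients chosen afterwards. Let $L_K(A)$ be the smallest loss in false-alarm exponent that can be guaranteed whenever the likelihood ratio test attains false-alarm exponent $A$, at the same (arbitrary) missed-detection exponent. We prove that, as $A/K^2\to\infty$,
$$\tfrac12\ln(2eA)-\ln(K+2)\le L_K(A)\le \tfrac12\ln(2eA)-\ln K+o(1).$$
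For $A\ge1$ and $K\ge2\sqrt A$, the loss is within absolute constant factors of $(A/K^2)\ln^2(K/\sqrt A)$. Up to constants, the lower bounds persist when the waveform is optimized under a power constraint. Finally, if the nonlinear term is time-invariant, as in Merhav's detectors, then for $A>1/2$ no nonlinearity improves on the worst-case loss of the energy by more than $\ln2$, even when it is tailored to the noise and the waveform.

## 1. Introduction

The likelihood ratio test (LRT) for a non-Gaussian random signal in Gaussian noise applies to each sample a nonlinearity that depends on the entire signal distribution. A simple receiver has only a few fixed operations with adjustable weights. Following a study of optical receivers [2], Merhav [1] found the correlator and the waveform with the best trade-off between the false-alarm (FA) and missed-detection (MD) exponents. He also outlined two extensions, which add to the correlation a multiple of $\sum_tY_t^2$ or of $\sum_t|Y_t|$. Marciano and Merhav [3] developed the first extension in detail. These works optimize within a prescribed class. To our knowledge, it has not been determined how much other nonlinear terms, or more of them, can achieve.

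Tests built from finitely many functions of the samples have been studied in other settings. They underlie the mismatched divergence of Unnikrishnan *et al.* [4], and the choice of the functions is considered in [5] and [6]. Sung, Tong and Poor [7] compared a simple quadratic detector with the LRT for Gaussian signals. For a fixed pair of smooth densities, quantization to $K$ levels costs an amount of order $K^{-2}$ [8], [9].

The closest minimax result we know is due to Rauh [10]. On an alphabet of size $N$ divisible by $K+1$, the smallest worst-case divergence from a $K$-dimensional exponential family is $\ln(N/(K+1))$, and a partition of the alphabet attains it. We borrow two ideas from that line of work: distributions with small support for lower bounds, and partitions for upper bounds. In our problem, however, the alphabet is the real line, the alternatives must be Gaussian convolutions, and both error exponents are positive.

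Specifically, consider the hypotheses
$$\mathcal H_0:\ Y_t=N_t,\qquad\qquad \mathcal H_1:\ Y_t=s_t+Z_t+N_t,\qquad t=1,\dots,n.$$
Here $\{N_t\}$ is white Gaussian noise, $\{s_t\}$ is a known bounded waveform, and $\{Z_t\}$ is IID symmetric signal-induced noise (SIN) with a finite fourth moment, independent of $\{N_t\}$. Given nonlinearities $\Psi=(\psi_1,\dots,\psi_K)$, a *$\Psi$-detector* decides $\mathcal H_1$ if and only if
$$\sum_{t=1}^n\Big[w_tY_t+\sum_{j=1}^K\alpha_{j,t}\psi_j(Y_t)\Big]\ge T. \tag{1}$$
Let $L_K(A)$ be the worst-case loss in FA exponent for the best $\Psi$, when the LRT attains FA exponent $A$ and the MD exponent must be preserved. Our results are the following.

1. As $A/K^2\to\infty$,
$$\tfrac12\ln(2eA)-\ln(K+2)\le L_K(A)\le\tfrac12\ln(2eA)-\ln K+o(1). \tag{2}$$
If also $K\to\infty$, then $L_K(A)=\ln(\sqrt{2eA}/K)+o(1)$.

2. For $A\ge1$ and $K\ge2\sqrt A$, with absolute constants $c,C>0$,
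$$c\,\frac{A}{K^2}\ln^2\frac K{\sqrt A}\le L_K(A)\le C\,\frac{A}{K^2}\ln^2\frac K{\sqrt A}. \tag{3}$$
Thus, to guarantee a small loss $\epsilon$, order $\sqrt{A/\epsilon}\,\ln(1/\epsilon)$ nonlinearities are necessary and sufficient. This regime has no finite-alphabet counterpart.

3. Both lower bounds remain true when the waveform is optimized jointly with the detector under a power constraint, with $2K+2$ replacing $K+2$ in (2). For nonlinearities of polynomial growth, a slightly weaker form of the first lower bound holds at every fixed MD exponent.

4. For $A>1/2$, the worst-case loss of correlation plus energy is exactly $\frac12\ln(2eA)$, whereas correlation plus absolute values can lose all of $A$. No time-invariant nonlinearity improves on the former figure by more than $\ln2$, even if it is chosen with knowledge of the SIN distribution and the waveform.

Section 2 gives the definitions and a preliminary lemma. Section 3 proves the lower bounds, and Section 4 constructs nonlinearities that match them. Section 5 treats time-invariant nonlinear terms.

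## 2. Assumptions and Preliminaries

We normalize the variance of $N_t$ to one. The standard normal density is $\phi$, expectation under $\phi$ is $\mathbf E_0$, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. We write
$$J(v)=\tfrac12(v-1-\ln v)=D(\mathcal N(0,v)\|\phi).$$
The variational formula for the divergence, applied to the function $y^2/4$, gives for every density $q$
$$\mathbf E_qY^2\le4D(q\|\phi)+2\ln2. \tag{4}$$

A *scenario* consists of a symmetric distribution of $Z$ with $\mathbf EZ^4<\infty$ and a bounded waveform $s_1,s_2,\dots$. As in [1], $Z$ may be discrete. The FA and MD exponents of a sequence of detectors are $\liminf_n-\frac1n\ln P_{\rm FA}$ and $\liminf_n-\frac1n\ln P_{\rm MD}$. The sequence *attains* $(A,B)$ if these are at least $A$ and $B$, respectively. A pair is *attainable* if some sequence of detectors attains it.

The $\psi_j$ in (1) are arbitrary real Borel functions. The coefficients and the threshold may depend on $n$, on the scenario and on the target exponents. For $A>0$, let $L(\Psi,A)$ be the infimum of all $\delta\in[0,A]$ with the following property: in every scenario, and for every $B>0$ such that $(A,B)$ is attainable, some sequence of $\Psi$-detectors attains $(A-\delta,B)$. Define
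$$L_K(A)=\inf_{\psi_1,\dots,\psi_K}L(\Psi,A).$$

*Comment 1.* The nonlinearities represent fixed hardware. They may depend on $A$ and $K$, but not on the scenario. The detectors of [1, Section 5] are the special cases $K=1$ and $\alpha_{1,t}\equiv\alpha$, with $\psi_1(y)=y^2$ or $|y|$.

We use the standard change-of-measure bound. Suppose that $Q^n\{\frac1n\ln\frac{dQ^n}{dP^n}>D_n+\epsilon\}\to0$ for every $\epsilon>0$. Then, for events $\mathcal E_n$ and a constant $c>0$,
$$Q^n(\mathcal E_n)\ge c\quad\Longrightarrow\quad P^n(\mathcal E_n)\ge e^{-n(D_n+o(1))}, \tag{5}$$
also along subsequences. For IID laws with finite divergence, the hypothesis holds with $D_n=\frac1nD(Q^n\|P^n)$. By Chebyshev's inequality, it also holds with this $D_n$ whenever the log-likelihood ratio has variance $O(n)$ under $Q^n$.

**Lemma 1.** *Let $Q_0,Q_1$ be densities under which $y,\psi_1(y),\dots,\psi_K(y)$ have finite fourth moments and equal means. If a sequence of $\Psi$-detectors has FA exponent greater than $D(Q_0\|\phi)$, then $\liminf_nQ_1^n\{\text{decide }\mathcal H_0\}>0$.*

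*Proof.* We use the fourth moment method [11]. The statistic $S$ in (1) has the same mean $\mu$ under $Q_0^n$ and $Q_1^n$. Fix either law. The centered summands lie in a fixed finite-dimensional space, on which the $L^2$ and $L^4$ norms are equivalent. By independence, $V=S-\mu$ therefore satisfies $\mathbf EV^4\le C(\mathbf EV^2)^2$, with $C$ independent of $n$ and of the coefficients.

Hölder's inequality gives $(\mathbf E|V|)^2\ge\mathbf EV^2/C$. Also,
$$\tfrac12\mathbf E|V|=\mathbf EV_+\le\big(\mathbf EV^2\cdot\Pr\{V\ge0\}\big)^{1/2}.$$
Hence $\Pr\{S\ge\mu\}\ge1/(4C)$, and likewise $\Pr\{S\le\mu\}\ge1/(4C)$. Both are trivial if $V=0$.

If $T\le\mu$ for infinitely many $n$, then (5), applied to $Q_0^n$, bounds the FA exponent by $D(Q_0\|\phi)$. So $T>\mu$ for all large $n$, and then $Q_1^n\{S<T\}\ge1/(4C)$. $\square$

## 3. Lower Bounds for Given Nonlinearities

We say that a bound $L(\Psi,A)\ge\delta$ *survives waveform optimization* if, for every $P_s>0$ and $A'>A-\delta$, there are a finitely valued symmetric $Z$ and a number $B>0$ such that:

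- the pair $(A,B)$ is attainable with the zero waveform;
- no sequence of $\Psi$-detectors attains $(A',B)$ with any waveforms satisfying $\frac1n\sum_ts_t^2\le P_s$, even if they are unbounded or depend on $n$.

**Theorem 1.** *Let $\Psi$ consist of $K\ge1$ nonlinearities, and let $m=K+2$.*

*(a) For every $A>0$,*
$$L(\Psi,A)\ge\frac12\ln\max\Big\{1+\frac{2A}{m^2},\ \frac{2eA}{m^2}\Big\}.$$

*(b) If $A\ge1$ and $K\ge2\sqrt A$, then*
$$L(\Psi,A)\ge10^{-5}\,\frac A{m^2}\Big\lceil\frac12\log_2\frac K{\sqrt A}\Big\rceil^2.$$

*With $m=2K+2$, both bounds survive waveform optimization.*

The reason for the loss is as follows. By Lemma 1, a $\Psi$-detector cannot separate a smooth density from one with the same $K+1$ moments, and the latter can be concentrated near $K+2$ points. For a suitable SIN, the LRT does separate them, and its advantage is governed by the error of quantizing the smooth density to $K+2$ points. The next lemma constructs the SIN.

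**Lemma 2.** *Let $A>0$. For $i=1,\dots,k$, let $Q_i$ be a bounded density with bounded support. Let $\ell_i$ be a maximum of finitely many affine functions, with $\ell_i(y)\to\infty$ as $|y|\to\infty$. Suppose that*
$$\mathbf E_0e^{\ell_i}\le1\quad\text{for all }i,\qquad\qquad\theta:=\frac1k\sum_{i=1}^k\mathbf E_{Q_i}\ell_i>A.$$
*Let $Q^n$ be the law of independent samples $Y_t\sim Q_{i(t)}$, where $i(t)\equiv t\pmod k$.*

*(i) There is a scenario with finitely valued $Z$, and a number $B>0$, such that $(A,B)$ is attainable, while every sequence of detectors with $\liminf_nQ^n\{\text{decide }\mathcal H_0\}>0$ has MD exponent less than $B$.*

*(ii) Suppose that $k=1$ and that $Q_1$ and $\ell_1$ are even. For every $P_s$, one can choose $Z$ and $B$ so that the first assertion in (i) holds for the zero waveform, and the second for all waveforms of power at most $P_s$.*

*Proof.* Write $\ell_i=\max_{j\le m_0}\ell_{ij}$ with affine $\ell_{ij}$. For $R>0$, define the densities
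$$p_i(y)=\frac{\phi(y)}{\Omega_i}\sum_{j=1}^{m_0}e^{R\ell_{ij}(y)},$$
where $\Omega_i$ is a normalizing constant. Each term is a multiple of a shifted normal density. So $p_i$ is the density of $\xi_i+N$ for some finitely valued $\xi_i$. Directly from the definition,
$$\mathbf E_{p_i}e^{-R\ell_i}\le\frac{m_0}{\Omega_i},\qquad D(Q_i\|p_i)\le D(Q_i\|\phi)+\ln\Omega_i-R\,\mathbf E_{Q_i}\ell_i. \tag{6}$$

(i) Let $I$ be uniform on $\{1,\dots,k\}$ and let $\varepsilon$ be a uniform sign, independent of each other and of the $\xi_i$. For $s>0$, set
$$Z=\varepsilon(\xi_I-Is),\qquad s_t=i(t)\,s.$$
Consider a time with $i(t)=i$. On the event $\{I=i,\varepsilon=1\}$ we have $s_t+Z=\xi_i$. Otherwise, $|s_t+Z|\to\infty$ as $s\to\infty$. Since $\mathbf Ee^{-R\ell_i(x+N)}\to0$ as $|x|\to\infty$, we may fix $s$, depending on $R$, so that $\mathbf Ee^{-R\ell_i(Y_t)}\le m_0/\Omega_i$ under $\mathcal H_1$. By the Chernoff bound, the test $\sum_t\ell_{i(t)}(Y_t)\ge nA$ then attains $(A,B)$, where
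$$B=\frac1k\sum_i\ln\Omega_i-\ln m_0-RA.$$

Under $\mathcal H_1$, the density of $Y_t$ is at least $p_{i(t)}/(2k)$. By (6), the divergence per sample of $Q^n$ from the law under $\mathcal H_1$ is therefore asymptotically at most
$$B-R(\theta-A)+\ln(2km_0)+\frac1k\sum_iD(Q_i\|\phi). \tag{7}$$
Choose $R$ so large that (7) is less than $B$. Since divergences are nonnegative, $B>0$.

It remains to check that (5) applies. The variable $\ln Q_i(Y)$ has finite variance under $Q_i$. The logarithm of the density of $Y_t$ under $\mathcal H_1$ has derivative $\mathbf E\{s_t+Z_t|Y_t=y\}-y$, which is $O(1+|s_t|)$ on the support of $Q_i$. The log-likelihood ratio thus has variance $O(n+\sum_ts_t^2)=O(n)$. By (5), the MD exponent is at most (7).

(ii) Choose the list of affine functions to be invariant under $y\mapsto-y$. Then $Z=\xi_1$ is symmetric, and the same test attains $(A,B)$ with the zero waveform.

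For another waveform, $Y_t$ has density $p_1(\cdot-s_t)$. The function $s\mapsto\mathbf E_{Q_1}\ell_1(Y-s)$ is even and convex, so it is smallest at $s=0$. Moreover, $\mathbf E_{Q_1}Y=0$. Hence $D(Q_1\|p_1(\cdot-s_t))$ exceeds the bound in (6) by at most $s_t^2/2$. This adds at most $P_s/2$ to (7), which a larger $R$ absorbs. The variance estimate is unchanged. $\square$

For a finite set $\mathcal S\subset\mathbb R$, let $d_{\mathcal S}(y)$ be the distance from $y$ to $\mathcal S$.

**Lemma 3.** *Let $q$ be a bounded even density with $D(q\|\phi)<\infty$. Let $\Phi$ be even, differentiable and $q$-integrable, with $\Phi(y)-\kappa y^2/2$ convex for some $\kappa>0$. If*
$$0<A<\mathbf E_q\Phi-\sup_{|\mathcal S|\le m}\ln\mathbf E_0\exp\{\Phi-\kappa d_{\mathcal S}^2/2\} \tag{8}$$
*holds with $m=K+2$, then $L(\Psi,A)\ge A-D(q\|\phi)$. If (8) holds with $m=2K+2$, this bound survives waveform optimization.*

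*Proof.* Fix $A'>D(q\|\phi)$. Let $Q_0$ be $q$ conditioned on the symmetric set
$$G=\{y:\ |y|\le r,\ |\psi_j(\pm y)|\le r\text{ for all }j\}.$$
Partition $G$, up to a null set, into finitely many cells $G_i$ of positive probability and small diameter. Put $u_i=\mathbf E_{Q_0}\{Y|G_i\}$. As $r\to\infty$, the set $G$ increases to $\mathbb R$. For large $r$ and small cells, we therefore have $D(Q_0\|\phi)<A'$, and (8) remains true with $\sum_iQ_0(G_i)\Phi(u_i)$ in place of $\mathbf E_q\Phi$.

Consider the mixtures $Q_1=\sum_i\pi_iQ_0(\cdot|G_i)$ that give $y,\psi_1,\dots,\psi_K$ the same means as $Q_0$. Maximize $\sum_i\pi_i\Phi(u_i)$ over them. This is a linear program in $\pi\ge0$ with $K+2$ equality constraints, including normalization, and $\pi_i=Q_0(G_i)$ is feasible. An optimal vertex has at most $K+2$ positive weights. Let $\mathcal S$ consist of the corresponding $u_i$, and put
$$\tilde\ell(y)=\max_{u\in\mathcal S}\{\Phi(u)+\Phi'(u)(y-u)\},\qquad\ell=\tilde\ell-\ln\mathbf E_0e^{\tilde\ell}.$$

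Using the $i$-th tangent on $G_i$ gives $\mathbf E_{Q_1}\tilde\ell\ge\sum_i\pi_i\Phi(u_i)$. Strong convexity gives $\tilde\ell\le\Phi-\kappa d_{\mathcal S}^2/2$. Hence $\mathbf E_{Q_1}\ell>A$.

In particular, $\mathcal S\ne\{0\}$, since otherwise $\ell\equiv0$. As $\sum_i\pi_iu_i=0$, the set $\mathcal S$ contains points of both signs, so $\ell(y)\to\infty$ as $|y|\to\infty$. Lemma 1 and Lemma 2(i) now give a scenario in which $(A,B)$ is attainable but $\Psi$-detectors do not attain $(A',B)$.

For the last assertion, take the cells in mirror-image pairs and require equal weights within each pair. The constraint on the mean of $y$ is then automatic, so an optimal vertex uses at most $K+1$ pairs. Both $Q_1$ and $\ell$ are even, and Lemma 2(ii) applies. $\square$

*Proof of Theorem 1.* The argument is the same for both values of $m$.

(a) Take $q=\mathcal N(0,v)$ and $\Phi(y)=\kappa y^2/2$. For $\kappa=1$, the expectation under $\mathbf E_0$ in (8) equals $\int\phi(d_{\mathcal S}(y))\,dy\le m$. So (8) holds whenever $v>2A+2\ln m$, and
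$$L(\Psi,A)\ge A-J(2A+2\ln m)\ge\tfrac12\ln(2eA)-\ln m.$$

Next let $v>1$ and $\kappa=1-1/v$. The same expectation now equals $\sqrt v\,\mathbf E_qe^{-\kappa d_{\mathcal S}^2/2}$. The set $\{d_{\mathcal S}\le x\}$ has length at most $2mx$, so its $q$-probability is at most that of $\{|Y|\le mx\}$. Therefore
$$\mathbf E_qe^{-\kappa d_{\mathcal S}^2/2}\le\mathbf E_qe^{-\kappa Y^2/(2m^2)}=\Big(1+\frac{v-1}{m^2}\Big)^{-1/2}.$$
Thus (8) holds if $A<J(v)+\frac12\ln(1+(v-1)/m^2)$. The right side increases with $v$ and is at most $(v-1)/2$. Let $v$ decrease to the point of equality, where $v-1\ge2A$. This gives $L(\Psi,A)\ge\frac12\ln(1+2A/m^2)$.

(b) We spread the energy of $q$ evenly over many scales, so that the $m$ points must be divided among them. Let $k=\lceil\frac12\log_2(K/\sqrt A)\rceil$ and $\delta=10^{-5}Ak^2/m^2$. Note that $1\le k\le m$. For $i=1,\dots,k$, put $\sigma_i=2^i\sqrt A$ and $\beta_i=4^{-i}/k$. For $v\ge2$, let
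$$q=\Big(1-\sum_i\beta_i\Big)\mathcal N(0,v)+\sum_i\beta_i\,\mathcal N(0,\sigma_i^2).$$
At $v=2$, convexity of the divergence gives $D(q\|\phi)\le J(2)+A/2<A-\delta$. The divergence is continuous in $v$, and it tends to infinity by (4). Choose $v$ so that $D(q\|\phi)=A-\delta$.

Let $\Phi=\ln(q/\phi)$. All the variances are at least 2, so $e^{\Phi(y)-y^2/4}$ is a sum of log-convex functions, and we may take $\kappa=1/2$. Condition (8), and with it the claim, will follow from
$$\mathbf E_q\{1-e^{-d_{\mathcal S}^2/4}\}\ge\delta\qquad\text{whenever }|\mathcal S|\le m. \tag{9}$$

At least $k/2$ of the disjoint intervals $[\sigma_i,2\sigma_i)$ contain at most $2m/k$ points of $\mathcal S$. Consider one of them, and let $x_i=\sigma_ik/(12m)$. Since $k2^k\le4^k\le4K/\sqrt A$, we have $x_i\le1$. The part of the interval within distance $x_i$ of $\mathcal S$ has length at most $2x_i(2m/k+1)\le\sigma_i/2$. The remainder has $q$-probability at least $\beta_i\phi(2)/2>0.026\,\beta_i$, and there $1-e^{-d_{\mathcal S}^2/4}\ge x_i^2/5$. As $\beta_ix_i^2=Ak/(144m^2)$, the left side of (9) is at least
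$$\frac k2\cdot\frac{0.026}5\cdot\frac{Ak}{144m^2}>\delta.\qquad\square$$

*Comment 2.* The margin between $B$ and (7) grows without bound with $R$. At a common FA exponent $A>0$, the worst-case additive loss in the MD exponent is therefore infinite for every $\Psi$. This is why we measure the loss in the FA exponent.

The examples above may have a large MD exponent. The logarithmic loss, however, occurs at every MD exponent.

**Theorem 2.** *Let $\psi_1,\dots,\psi_K$ be bounded in absolute value by a polynomial, and fix $A,B>0$. There is a finitely valued symmetric $Z$ such that, with the zero waveform, $(A,B)$ is attainable, but no sequence of $\Psi$-detectors attains $(A',B)$ with*
$$A'\ge A-\tfrac12\ln(1+2A)+\ln(2K+2). \tag{10}$$

*Proof.* Let $m=2K+2$. Choose $\sigma^2>2(A+\ln m)$ so close to this value that $J(1+\sigma^2)$ is less than the right side of (10). Put $Q_0=\mathcal N(0,1+\sigma^2)$, and consider the continuous curve
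$$u\mapsto\Big(u^2,\ \tfrac12\mathbf E\{\psi_j(u+N)+\psi_j(-u+N)\},\ j=1,\dots,K\Big)\in\mathbb R^{K+1}.$$
Its average over $u\sim\mathcal N(0,\sigma^2)$ lies in its convex hull. By the Fenchel–Eggleston theorem [12], a point in the convex hull of a connected subset of $\mathbb R^{K+1}$ is a convex combination of $K+1$ points of that subset. Hence there is a symmetric $U$ with at most $m$ values and $\mathbf EU^2=\sigma^2$, such that $Q_0$ and the density $Q_1$ of $U+N$ satisfy the assumptions of Lemma 1.

Let $\pi$ be the distribution of $U$. For $r>0$, define $Z$ by
$$\Pr\{Z=(1+r)u\}=\pi(u)e^{r(1+r)u^2/2}/\Omega_r,$$
where $\Omega_r$ is a normalizing constant. Let $\ell(y)=\max_u(uy-u^2/2)-\ln m$, the maximum being over the values of $U$. Then $\mathbf E_0e^\ell\le1$. Using the term indexed by $u$ when $Z=(1+r)u$ gives $\mathbf Ee^{-r\ell(Z+N)}\le m^r/\Omega_r$. So the test $\sum_t\ell(Y_t)\ge nA$ attains $(A,B_r)$, where
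$$B_r=\ln\Omega_r-r(A+\ln m).$$
This is continuous in $r$, vanishes at $r=0$ and tends to infinity. Choose $r>0$ with $B_r=B$.

Compare the joint laws of $(U,U+N)$ and $(Z/(1+r),Z+N)$. By the chain rule, the divergence of $Q_1$ from the density of $Z+N$ is at most
$$\ln\Omega_r-\frac{r(1+r)\sigma^2}2+\frac{r^2\sigma^2}2=\ln\Omega_r-\frac{r\sigma^2}2<B.$$
Lemma 1 and (5) complete the proof. $\square$

## 4. Joint Design of the Nonlinearities and the Coefficients

Our designs bound the nonlinearity of the LRT from above by a combination of fixed functions. We first put the LRT in a normalized form. The argument is the classical one of Hoeffding [13] and Blahut [14], combined with the convexity of the log-likelihood ratio (cf. [15]).

**Lemma 4.** *Suppose that $(A,B)$ is attainable in some scenario, where $B>0$, and let $0<A'<A$. For all large $n$, there are convex functions $\ell_1,\dots,\ell_n$ such that the $q_t=\phi e^{\ell_t}$ are densities, $\frac1n\sum_tD(q_t\|\phi)=A'$, and the tests $\sum_t\ell_t(Y_t)\ge nA'$ have MD exponent at least $B$.*

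*Proof.* Let $X_t=s_t+Z_t$. Under $\mathcal H_1$, the density of $Y_t$ is $p_t=\phi e^{\Lambda_t}$, where $\Lambda_t(y)=\ln\mathbf Ee^{X_ty-X_t^2/2}$ is convex and
$$s_ty-\tfrac12\mathbf EX_t^2\le\Lambda_t(y)\le\tfrac12y^2.$$
For $\lambda\in[0,1]$, let $q_t\propto\phi e^{\lambda\Lambda_t}$. Put $D_0(\lambda)=\frac1n\sum_tD(q_t\|\phi)$ and $D_1(\lambda)=\frac1n\sum_tD(q_t\|p_t)$. Since the waveform is bounded, $|\Lambda_t(y)|\le C(1+y^2)$ and $q_t\le C(\phi+p_t)$, uniformly in $t$ and $\lambda$. Hence $D_0$ is continuous, and the variances of the $\Lambda_t$ under the $q_t$ are uniformly bounded.

One of the two decision regions of any detector has probability at least $1/2$ under $\prod_tq_t$. By (5), for any sequence $\lambda_n$ and every $n$, either $D_0(\lambda_n)\ge A-o(1)$ or $D_1(\lambda_n)\ge B-o(1)$. Since $D_1(1)=0$, we get $D_0(1)>A'$ for large $n$. Since $D_0(0)=0$, there is $\lambda_n\in(0,1)$ with $D_0(\lambda_n)=A'$. Then $D_1(\lambda_n)\ge B-o(1)$.

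Take $\ell_t=\ln(q_t/\phi)$ at $\lambda_n$. If $\sum_t\ell_t<nA'$, then $\sum_t\Lambda_t$ is below its mean under $\prod_tq_t$. In that case, $\sum_t\ln(q_t/p_t)$ is above its mean, $nD_1(\lambda_n)$. Thus $P_{\rm MD}\le e^{-nD_1(\lambda_n)}$. $\square$

Suppose that $f_t\ge\ell_t$, where $f_t$ is a linear combination of $1,y,\psi_1,\dots,\psi_K$. The $\Psi$-detector $\sum_tf_t(Y_t)\ge nA'$ also has MD exponent at least $B$. For every $\kappa>0$, its FA exponent is at least
$$\kappa A'-\limsup_n\frac1n\sum_t\ln\mathbf E_0e^{\kappa f_t}. \tag{11}$$
In each application we let $A'\uparrow A$ at the end.

We now omit the index $t$. Write $g(y)=e^{\ell(y)-y^2/2}=\sqrt{2\pi}\,q(y)$ and $\gamma(\rho)=\Pr\{|N|\le\rho\}$. Convexity of $\ell$ gives $q(y+z)\ge g(y)e^{\beta z}\phi(z)$, with $\beta=\ell'(y)-y$. Integrating over $|z|\le\rho$ and using $\cosh\ge1$, we obtain
$$g(y)\le\frac{q([y-\rho,y+\rho])}{\gamma(\rho)}, \tag{12}$$
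where $q$ of a set denotes its probability.

**Few nonlinearities.** Let $A>1/2$, fix $\rho,b\ge1$, and put $h=2\rho b^2$. Give $y$ the label $j(y)=\lfloor y/h\rfloor\bmod K$. Let $\chi$ be the indicator of the points within distance $\rho$ of $h\mathbb Z$. These points form a fraction $b^{-2}$ of each cell. The $K$ nonlinearities are $y^2/2+\chi(y)\ln b$ and the indicators of $K-1$ of the labels.

Let $\pi_j$ be the $q$-probability of label $j$, with indices taken modulo $K$, and set
$$c_j=\frac{\pi_j+(\pi_{j-1}+\pi_{j+1})/b}{\gamma(\rho)},\qquad f(y)=\frac{y^2}2+\chi(y)\ln b+\ln c_{j(y)}.$$
If $\chi(y)=0$, the interval in (12) lies within the cell of $y$. Otherwise, it lies within that cell and its two neighbors. In both cases, (12) gives $f\ge\ell$.

The function $P(y)=e^{f(y)-y^2/2}$ has period $Kh$. Its average over a period is at most $\Gamma/K$, where
$$\Gamma=\frac{(1+2/b)(1+1/b)}{\gamma(\rho)}.$$
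Take $\kappa=1-1/(2A)$. For every $y$, we have $\sum_{i\in\mathbb Z}e^{-(y+iKh)^2/(4A)}\le1+\sqrt{4\pi A}/(Kh)$. Folding the integral onto one period and applying Jensen's inequality gives
$$\mathbf E_0e^{\kappa f}=\frac1{\sqrt{2\pi}}\int e^{-y^2/(4A)}P(y)^\kappa dy\le\Big(\sqrt{2A}+\frac{Kh}{\sqrt{2\pi}}\Big)\Big(\frac\Gamma K\Big)^\kappa.$$
By (11),
$$L_K(A)\le\frac12+\ln\Big(\frac{\sqrt{2A}}K+\frac h{\sqrt{2\pi}}\Big)+\ln\Gamma+\frac{\ln K}{2A}. \tag{13}$$

**Many nonlinearities.** Let $a=\sqrt A\ge1$, let $M\ge2a$ be an integer, and put $\eta=1/M$. Write $\nu=\mathbf E_qY^2$. In this construction, $C$ denotes absolute constants. We interpolate $\ell$ linearly in a central region, and bound $g$ by a step function outside it.

*The central region.* For $j\in\mathbb Z$, define the intervals and their midpoints
$$I_j=\big[a\sinh((j-\tfrac12)\eta),\ a\sinh((j+\tfrac12)\eta)\big),\qquad y_j=a\cosh(\eta/2)\sinh(j\eta).$$
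Let $j_0$ be the least index with $y_{j_0}\ge M$. On $[-y_{j_0},y_{j_0}]$, let $f$ be the linear interpolant of $\ell$ at the nodes $y_j$. By convexity, $f\ge\ell$ there.

Put $h_j=y_{j+1}-y_{j-1}$. The addition formulas give
$$|I_j|=2a\sinh(\eta/2)\cosh(j\eta),\qquad h_j/2=|I_j|\cosh^2(\eta/2). \tag{14}$$
It follows that $h_j^2\le C\eta^2(a^2+y^2)$ for $y\in I_j$, and that $h_j\le C$ for $|j|\le j_0$.

Between adjacent nodes at distance $h$, the function $f(y)-y^2/2$ exceeds the linear interpolant of $\ln g$ by at most $h^2/8$. So $\phi e^f$ is at most $e^{h^2/8}$ times the linear interpolant of $q$. Also, (12) with $\rho=|I_j|/2$ gives $|I_j|\,q(y_j)\le e^{h_j^2/8}q(I_j)$. Combining these facts with (14), we find
$$\int_{-y_{j_0}}^{y_{j_0}}\phi e^f\le\sum_{|j|\le j_0}e^{h_j^2/8}\,\frac{h_j}2\,q(y_j)\le\sum_{|j|\le j_0}e^{(h_j^2+\eta^2)/4}q(I_j)\le1+\frac{C(A+\nu)}{M^2}. \tag{15}$$

*The outer region.* Divide $\{|y|>y_{j_0}\}$ into the sets $O_i$ on which
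$$\frac{M^2}{i+1}<|y|\le\frac{M^2}i,\qquad i=0,\dots,M-1,$$
where $M^2/0=\infty$. Let $O_i^+=\{y:\ M^2/(i+1)-1\le|y|\le M^2/i+1\}$. On $O_i$, set $f(y)=y^2/2+\ln c_i$, where $c_i=q(O_i^+)/\gamma(1)$. Then $f\ge\ell$ by (12).

Each point belongs to at most three of the sets $O_i^+$, and $|y|\ge M^2/(2i+2)$ on $O_i^+$. For $i\ge1$, the length of $O_i$ is at most $4M^2/(i+1)^2$, which is at most $16y^2/M^2$ for every $y\in O_i^+$. Consequently,
$$\sum_{i\ge1}\int_{O_i}\phi e^f\le\frac{C\nu}{M^2},\qquad c_0\le\frac{C\nu}{M^4}. \tag{16}$$

*The resulting loss.* Take $\kappa=1-M^{-2}$. Since $M^{4/M^2}\le2$, the contribution of $O_0$ to $\mathbf E_0e^{\kappa f}$ is at most $Mc_0^\kappa\le2M(c_0+M^{-4})$. On the complement of $O_0$, use Jensen's inequality with (15) and (16). Altogether,
$$\mathbf E_0e^{\kappa f}\le1+\frac{C(A+\nu)}{M^2}.$$
By (4) and Lemma 4, the average of $\nu$ over $t$ is at most $6A$. So (11) gives a loss of at most $CA/M^2$.

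The construction uses $2j_0+1$ hat functions restricted to the central region, $M$ indicators, and $y^2$ restricted to the outer region. Since $j_0\le1+M\operatorname{arsinh}(M/a)$, their number is at most $C_1M\ln(M/a)$ for an absolute constant $C_1\ge1$.

The two constructions give the upper bounds announced in the Introduction.

**Theorem 3.** *Under the assumptions of Section 2:*

*(a) $L_K(A)\le\frac12\ln(2eA)-\ln K+o(1)$ as $A/K^2\to\infty$, uniformly in $K\ge1$.*

*(b) There is an absolute constant $C$ such that $L_K(A)\le C(A/K^2)\ln^2(K/\sqrt A)$ whenever $A\ge1$ and $K\ge2\sqrt A$.*

*Proof.* (a) In (13), first let $A/K^2\to\infty$. Then let $\rho,b\to\infty$, so that $\Gamma\to1$.

(b) Put $x=K/\sqrt A$. If $x$ exceeds a large enough absolute constant $x_0$, then $M=\lfloor K/(C_1\ln x)\rfloor$ satisfies $2\le M/a\le x$. The second construction then uses at most $K$ nonlinearities and gives the claim. If $2\le x\le x_0$, it suffices to bound $L_K(A)$ by an absolute constant. This follows from (13) with $\lfloor\sqrt A\rfloor$ nonlinearities and $\rho=b=1$. $\square$

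Theorems 1 and 3 prove (2) and (3). For fixed $K$, a gap of $\ln(1+2/K)$ remains in (2), and we have not determined the constants in (3). The lower bound in (3) concerns the worst case over $B$; we do not claim it for each fixed $B$.

## 5. Detectors Based on Correlation and a Time-Invariant Nonlinearity

We return to the form of detector considered in [1]:
$$\sum_{t=1}^nw_tY_t+\sum_{t=1}^n\psi(Y_t)\ge T. \tag{17}$$
We begin with the two choices of $\psi$ proposed there. Both examples use rare large pulses, in the spirit of flash signaling [16]. Let $Q_1$ be the even density under which $|Y|$ is uniform on $[M-1,M+1]$ with probability $p$, and uniform on $[0,c]$ otherwise. Let
$$\ell(y)=\max\{0,\ M|y|-M^2/2+\ln p\}-\ln(1+2p).$$
Then $\mathbf E_0e^\ell\le1$, and
$$\mathbf E_{Q_1}\ell\ge pM^2/2+p\ln p-\ln(1+2p). \tag{18}$$
For this $\ell$, the SIN produced by Lemma 2(ii) is ternary.

*Example 1 (energy).* Let $\Psi=(y^2)$ and $A>1/2$. Fix $v>v'>2A$, take $p=v'/M^2$, and, for large $M$, choose $c$ so that $\mathbf E_{Q_1}Y^2=v$. As $M\to\infty$, the right side of (18) tends to $v'/2>A$. Lemmas 1 and 2, with $Q_0=\mathcal N(0,v)$, give $L(\Psi,A)\ge A-J(v)$. Now let $v\downarrow2A$.

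In the other direction, (12) with $\rho\to\infty$ shows that the functions of Lemma 4 satisfy $\ell_t(y)\le y^2/2$. Apply (11) with $f_t(y)=y^2/2$ and $\kappa=1-1/(2A)$, for which $\mathbf E_0e^{\kappa f_t}=\sqrt{2A}$. The two bounds agree:
$$L(\Psi,A)=\tfrac12\ln(2eA).$$
A constant energy coefficient suffices, and the lower bound survives waveform optimization. $\square$

*Example 2 (absolute values).* Let $\Psi=(|y|)$ and $A>0$. Take $Q_0=\phi$ and $p=1/(2M)$, and choose $c$ so that $\mathbf E_{Q_1}|Y|=\sqrt{2/\pi}$. The right side of (18) tends to infinity with $M$, while $D(Q_0\|\phi)=0$. Hence $L(\Psi,A)=A$. For a suitable ternary SIN and a suitable $B$, the pair $(A,B)$ is attainable, but this detector has no positive FA exponent at MD exponent $B$, even with an optimized waveform of power at most $P_s$. $\square$

Now let $\psi$ in (17) be any Borel function, allowed to depend on $n$ and on the scenario. This includes any number of nonlinearities with time-invariant coefficients. Define the worst-case loss $L_{\rm TI}(A)$ of this class as in Section 2.

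**Theorem 4.** *For every $A>1/2$,*
$$\tfrac12\ln(2eA)-\ln2\le L_{\rm TI}(A)\le\tfrac12\ln(2eA).$$

The theorem concerns the worst case over given waveforms. In that sense, the energy is within one bit of the best possible time-invariant nonlinear term. For $K>2$, the gain of $\ln K$ in (2) therefore requires coefficients that vary with time.

*Proof.* The upper bound follows from Example 1. For the lower bound, fix $v>2A+2\ln2$ and $A'>J(v)$. Let $Q_0$ be $\mathcal N(0,v)$ conditioned on a symmetric interval so large that $D(Q_0\|\phi)<A'$ and $\mathbf E_{Q_0}Y^2>2A+2\ln2$.

Divide the range of $|Y|$ into $k$ intervals of equal probability, and let $Q_i$ be $Q_0$ conditioned on the $i$-th. Put
$$u_i=\mathbf E_{Q_i}|Y|,\qquad\ell_i(y)=u_i|y|-u_i^2/2-\ln2.$$
Then $\mathbf E_0e^{\ell_i}\le1$. As $k\to\infty$, we have $\frac1k\sum_iu_i^2\to\mathbf E_{Q_0}Y^2$. So, for large $k$,
$$\frac1k\sum_i\mathbf E_{Q_i}\ell_i=\frac1{2k}\sum_iu_i^2-\ln2>A.$$
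Take the scenario, the number $B$ and the law $Q^n$ from Lemma 2(i).

Let $\tilde Q^n$ be the law of a uniformly permuted sample from $Q^n$. Equivalently, $\tilde Q^n$ is $Q_0^n$ conditioned on the numbers of samples in the $k$ intervals. These numbers differ by at most one, so they form a mode of the multinomial distribution, with probability at least $(n+1)^{-k}$. Moreover, $\frac1n\sum_t\ln(Q_0/\phi)(Y_t)$ is permutation invariant and converges in probability to $D(Q_0\|\phi)$ under $Q^n$. Thus (5) applies to $\tilde Q^n$ and $\phi^n$, with $D_n=D(Q_0\|\phi)$.

Split $\psi$ into its even and odd parts, and write the statistic in (17) as $S_e+S_o$, where
$$S_e=\sum_t\psi_{\rm even}(Y_t),\qquad S_o=\sum_t\big[w_tY_t+\psi_{\rm odd}(Y_t)\big].$$
The variable $S_e$ has the same distribution under $Q^n$ and $\tilde Q^n$. Let $\mu$ be a median of it. Both laws are invariant under a global change of sign, which preserves $S_e$ and negates $S_o$. Therefore
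$$\tilde Q^n\{S_e+S_o\ge\mu\}\ge\tfrac14,\qquad Q^n\{S_e+S_o\le\mu\}\ge\tfrac14.$$

If the FA exponent is at least $A'$, the first inequality and (5) force $T>\mu$ for all large $n$. The second inequality and Lemma 2 then show that the MD exponent is less than $B$. Letting $A'\downarrow J(v)$ and $v\downarrow2A+2\ln2$, we conclude that
$$L_{\rm TI}(A)\ge A-J(2A+2\ln2)\ge\tfrac12\ln(2eA)-\ln2.\qquad\square$$
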